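# Rewriting Induction without Loop Invariants: A Completeness Theorem and the Boundary with Hoare Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference sequence of rewriting induction (RI) is a valid proof if its induction hypotheses terminate together with the given rewrite rules. In this paper, we show that this condition can take over the role of lemma discovery. Consider a finite logically constrained constructor system, over any theory, that is terminating, ground confluent and quasi-reductive. Let $s\approx t\ [\varphi]$ be an equation of a theory sort that contains a defined symbol. From the syntax alone, with three lemmas and no new function symbols, we construct an inference sequence for $(s=t)\approx\mathsf{true}\ [\varphi]$ that is valid if and only if the equation is an inductive theorem. Consequently, RI proves without loop invariants every true Hoare triple, with quantifier-free conditions, of a *while* program whose rewrite system terminates. The difficulty moves entirely into the termination check.

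We then locate the boundary with Hoare logic for such programs by counting the program terms in an equation. With one, RI is equivalent to Hoare logic with existential assertions. With two, over linear integer arithmetic, RI is strictly stronger than Hoare logic but incomplete, however termination is proved. With three, it is complete.

## 1 Introduction

Rewriting induction (RI), due to Reddy [Red90], proves that an equation is an *inductive theorem* of a rewrite system, meaning that its ground instances are convertible. It uses conjectures as rewrite rules, and the induction is justified by termination of these rules together with the given system. RI has been adapted to *logically constrained term rewriting systems* (LCTRSs) [KN13, FKN17], which can model imperative programs. Much of the work on RI addresses one of two obstacles: finding suitable lemmas [FKN17, HK26b], and orienting the hypotheses [Aot06, HK26a].

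In program verification, the counterpart of a lemma is a loop invariant. Hoare logic is complete when its assertion language is expressive enough [Coo78], and can be incomplete otherwise [Wan78]. Mizutani and Nishida [MN18] transformed proof tableaux of Hoare logic into inference sequences of RI. They postponed the termination check to the end of a sequence, and called the sequence *valid* if it passes. They left the converse transformation as future work, with the aims of comparing the two methods and of generating lemmas.

In this paper, we carry out this comparison, and we show that one fixed pattern of lemmas suffices for a large class of goals. We use the inference rules of [MN18] together with those of [FKN17]. Let $\mathcal R$ be a finite, terminating, ground confluent and quasi-reductive constructor LCTRS. Given an equation $s\approx t\ [\varphi]$ of a theory sort that contains a defined symbol, we proceed in four steps:

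1. We state the equation as the goal $(s=t)\approx\mathsf{true}\ [\varphi]$.
2. We postulate three lemmas made of Boolean combinations of $s=t$ and $s\neq t$. Two of them are tautologies.
3. We remove the lemmas and the goal by inference steps that are legal whether or not the equation is true.
4. We show that the resulting hypotheses terminate together with $\mathcal R$ exactly when the equation is an inductive theorem.

The first contribution is this completeness theorem (Theorem 5.4). It does not extend the signature, the rules or the theory, and it has no expressiveness assumption. It does not make verification easy, since the termination problem in step 4 is equivalent to the goal.

The second contribution concerns Hoare triples with quantifier-free conditions, for programs whose LCTRSs terminate. The *width* of an inference sequence is the largest number of program terms in one of its equations.

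- Width one is equivalent to Hoare logic with existential assertions, and a tableau can be extracted in polynomial time (Theorem 6.1).
- Over linear arithmetic, width two is strictly stronger. It is undecidable whether a triple proved at width two has a tableau (Theorem 6.2).
- Over linear arithmetic, width two is incomplete, whatever lemmas and termination arguments are used (Theorem 6.4).
- Width three is complete over every structure (Theorem 5.5).

We know of no earlier completeness theorem of this kind for RI. Refutational completeness of implicit induction [BJ08] concerns false conjectures. Known translations lead from RI to cyclic proofs [JOR22] and from Hoare logic to cyclic proofs [BLDO25]. The inductive calculus of [UTS17] for Horn clauses is complete relative to solving by invariants. Inductive theorem proving has been used to prove termination [FGPSS11], which is the direction opposite to ours.

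Sections 2–4 recall LCTRSs, programs, proof tableaux and RI. Section 5 proves completeness, Section 6 treats widths one and two, and Section 7 concludes.

## 2 Preliminaries

In this section, we fix notation, following [KN13, FKN17, MN18].

### 2.1 Logically Constrained Term Rewriting Systems

A *theory* consists of theory sorts and interpreted theory symbols. Each element of a theory sort is denoted by exactly one constant, called a *value*. The other theory symbols are *calculation symbols*. Every theory has the sort $\mathit{bool}$ and the *core* symbols: $\mathsf{true}$, $\mathsf{false}$, the Boolean connectives, and $=$ and $\neq$ on each theory sort. A *logical term* is built from theory symbols and variables of theory sorts. A *constraint* is a logical term of sort $\mathit{bool}$. A substitution *respects* a constraint if it maps its variables to values and makes it true.

In a rule $\ell\to r\ [\varphi]$, the term $\ell$ is neither a variable nor a logical term. The rule is applied with substitutions that respect $\varphi$ and map the variables of $r$ not in $\ell$ to values. For the rules of a given system $\mathcal R$, we assume without loss of generality that these variables occur in $\varphi$. The relation $\to_{\mathcal R}$ also includes *calculations*, which evaluate a calculation symbol applied to values.

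The roots of the left-hand sides of $\mathcal R$ are its *defined symbols*. Values and the remaining non-theory symbols are *constructors*. A position is *basic* if it carries a defined symbol applied to constructor terms.

Constrained terms $s\,[\varphi]$ and $t\,[\psi]$ are *equivalent* if they have the same instances under substitutions respecting their constraints. They are rewritten modulo equivalence. A rule $\ell\to r\ [\chi]$ applies to a subterm $\ell\gamma$ of $s\,[\varphi]$ if $\varphi\Rightarrow\chi\gamma$ is valid and $\gamma$ maps each variable that requires a value to a value or a variable of $\varphi$. Such a step induces a rewrite step on every instance.

**Definition 2.1.** A finite LCTRS $\mathcal R$ is *functional* if all of the following hold:

- every left-hand side is a non-theory symbol applied to constructor terms;
- every sort has a ground term, and all constructors of theory sorts are values;
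- $\mathcal R$ is terminating, ground confluent and *quasi-reductive*, i.e., its ground normal forms are constructor terms.

We write $u{\downarrow}$ for the unique normal form of a ground term $u$.

### 2.2 Converting *while* Programs to LCTRSs

Programs run over a *structure*: a theory with two sorts, $\mathit{data}$ and $\mathit{bool}$, whose non-core symbols take only $\mathit{data}$ arguments. *Linear arithmetic* is the structure of the integers with $+$, $-$, $>$ and $\geq$.

Let $P$ be a *while* program with $\mathit{data}$ variables $\vec x$ and lines $1,\dots,m$, the last of which is blank. We introduce symbols $\mathsf{state}_1,\dots,\mathsf{state}_m$ with a new result sort $\mathit{state}$, and write $\mathsf{end}$ for $\mathsf{state}_m$. The LCTRS $\mathcal R_P$ of [MN18] has the following rules.

- A *test line* $i$ is the head of an "if" or "while" statement, with guard $\chi$. It has the rules $\mathsf{state}_i(\vec x)\to\mathsf{state}_{i+1}(\vec x)\ [\chi]$ and $\mathsf{state}_i(\vec x)\to\mathsf{state}_{j+1}(\vec x)\ [\neg\chi]$, where $j$ is the matching "else" line or the closing line of the loop.
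- Every other line $i<m$ has one unconstrained rule $\mathsf{state}_i(\vec x)\to\mathsf{state}_j(\vec e)$. It performs the assignment on that line, if there is one, and moves to the line executed next.

For a Hoare triple $\{\varphi_P\}\,P\,\{\psi_P\}$, whose conditions are constraints over $\vec x$, we put

$$\mathcal R_{\mathit{check}}=\{\ \mathsf{chk}(\mathsf{end}(\vec x))\to\mathsf{true}\ [\psi_P],\quad \mathsf{chk}(\mathsf{end}(\vec x))\to\mathsf{false}\ [\neg\psi_P]\ \}$$

and let $e_P$ be the equation $\mathsf{chk}(\mathsf{state}_1(\vec x))\approx\mathsf{true}\ [\varphi_P]$. When discussing programs, we take $\mathcal R=\mathcal R_P\cup\mathcal R_{\mathit{check}}$. This system is orthogonal and quasi-reductive. If $\mathcal R_P$ terminates, then $\mathcal R$ is functional, and $e_P$ is an inductive theorem if and only if the triple holds (cf. [MN18]).

A *state* is a term $\mathsf{state}_i(\vec v)$ with values $\vec v$. It is *final* if $i=m$. Otherwise it has a unique successor, obtained by one rule and calculations.

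**Definition 2.2.** A *program term* is a term of sort $\mathit{state}$. The *width* of a term, a pair of terms or an equation is the number of occurrences of program terms in it.

Terms of sort $\mathit{data}$ are logical, so program terms are never nested. A term of sort $\mathit{bool}$ is a logical context around subterms $\mathsf{chk}(u)$.

## 3 Proof Tableaux of Hoare Logic

A *proof tableau* [MN18] is a program with assertions before and after every statement, beginning with $\varphi_P$ and ending with $\psi_P$. Consecutive assertions form valid implications, and the assertions around each statement match its rule of Hoare logic. We allow first-order assertions with free variables among $\vec x$. An assertion is *existential* if it is built from constraints by $\wedge$, $\vee$ and $\exists$. Over linear arithmetic, every assertion is equivalent to an existential one.

We use tableaux in the form due to Floyd [Flo67].

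**Definition 3.1.** An *annotation* consists of assertions $\alpha_1,\dots,\alpha_m$ such that the following are valid: $\varphi_P\Rightarrow\alpha_1$, $\alpha_m\Rightarrow\psi_P$, and $\alpha_i\wedge\chi\Rightarrow\alpha_j\{\vec x\mapsto\vec e\}$ for every rule $\mathsf{state}_i(\vec x)\to\mathsf{state}_j(\vec e)\ [\chi]$.

A tableau gives an annotation: let $\alpha_i$ be the assertion just before line $i$. Conversely, write $\alpha_i$ before line $i$, use it as the invariant if that line opens a loop, and insert the assertions prescribed by the Hoare rules. Both conversions take polynomial time and preserve existential assertions.

## 4 Rewriting Induction on LCTRSs

In this section, we recall RI for a functional LCTRS $\mathcal R$. Equations and pairs are read up to exchanging their sides.

An *instance* of $s\approx t\ [\varphi]$ is a pair $(s\theta,t\theta)$, where $\theta$ is a ground substitution respecting $\varphi$. It is a *constructor instance* if $\theta$ maps the variables to constructor terms. The equation is an inductive theorem if and only if $u{\downarrow}=v{\downarrow}$ for all its instances $(u,v)$.

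RI transforms *processes* $(\mathcal E,\mathcal H)$, which consist of finite sets of equations and of rules. Each inference rule except the last acts on one equation $s\approx t\ [\varphi]$ of $\mathcal E$.

- **Expansion.** Choose a basic position $p$ of $s$. Replace the equation by all equations $s[r]_p\gamma\approx t\gamma\ [(\varphi\wedge\chi)\gamma]$, where $\ell\to r\ [\chi]$ is a renamed rule of $\mathcal R$ and $\gamma$ is a most general unifier of $s|_p$ and $\ell$. Add $s\to t\ [\varphi]$ to $\mathcal H$.
- **CaseSplitting.** Do the same without changing $\mathcal H$.
- **Simplification.** Rewrite the equation, as a constrained term, by one step of $\mathcal R\cup\mathcal H$.
- **Deletion.** Remove the equation if its sides are identical or $\varphi$ is unsatisfiable.
- **Eq-Deletion.** If the sides are $C[s_1,\dots,s_k]$ and $C[t_1,\dots,t_k]$, where the $s_i$ and $t_i$ are logical terms over the variables of $\varphi$, conjoin $\neg\bigwedge_i s_i=t_i$ to $\varphi$.
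- **Generalization.** Replace the equation by one whose instances include all its constructor instances.
- **Postulate.** Add an equation to $\mathcal E$.

Eq-Deletion and Postulate are from [FKN17]. Generalization covers both the weakening of constraints in [MN18] and the passage to a more general equation in [FKN17]. Section 5 uses only these two forms.

An *inference sequence for* $e$ leads from $(\{e\},\emptyset)$ to some $(\emptyset,\mathcal H)$. Following [MN18], it is *valid* if $\mathcal R\cup\mathcal H$ terminates. Since $\mathcal H$ only grows, a valid sequence also passes the traditional termination check at each Expansion. We write $I(\Pi)$ for the set of instances of all equations in a sequence $\Pi$.

The next lemma is the minimal counterexample argument behind RI [Red90], with the notion of counterexample left abstract.

**Lemma 4.1.** *Let $\Pi$ be valid, and let $J\subseteq I(\Pi)$ satisfy the following conditions.*

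- *(J1) The sides of a pair in $J$ have no common reduct by calculations.*
- *(J2) A pair in $I(\Pi)$ that arises from a pair in $J$ by contracting parallel $\to_{\mathcal R}$-redexes is in $J$.*
- *(J3) If a pair in $I(\Pi)$ arises from a pair in $J$ by a step that uses an instance $\ell\delta\to r\delta$ of a rule of $\mathcal H$, then the new pair or $(\ell\delta,r\delta)$ is in $J$.*

*Then $J$ is empty.*

*Proof.* Consider an instance $(s\theta,t\theta)$ of an equation of $\Pi$.

(a) If $\theta(x)$ is not a constructor term for some $x$ in $s$ or $t$, then $\theta(x)$ is reducible. Reducing it gives another instance, by contracting parallel redexes.

(b) If it is a constructor instance and Expansion or CaseSplitting is applied at position $p$, then $s\theta|_p$ is a redex. Contracting it gives an instance of one of the new equations.

Let $>$ be the well-founded order generated by $\to_{\mathcal R\cup\mathcal H}$ and the proper subterm relation. Suppose that $(u,v)\in J$ is minimal in the multiset extension of $>$. Take the last process containing an equation with this instance. By (a) and (J2), it is a constructor instance.

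The next inference acts on this equation. By the choice of the process, it is not Generalization. By that choice and (J1), it is not Deletion or Eq-Deletion. By (b), (J2) and minimality, it is not Expansion, CaseSplitting or Simplification with $\to_{\mathcal R}$. It is therefore Simplification with $\mathcal H$, say at a subterm $\ell\delta$ of $u$. By (J3) and minimality, $(\ell\delta,r\delta)\in J$.

The rule used was added by an Expansion in $\ell$, and $\delta$ maps the variables outside $\ell$ to values. Hence (a) or (b), together with (J2), gives $(u',v')\in J$ with $\ell\delta\to_{\mathcal R}^+u'$ and $r\delta\to_{\mathcal R}^*v'$. Then $u>u'$ and $u>v'$, contradicting minimality. ∎

Taking for $J$ the pairs with different normal forms gives soundness.

**Corollary 4.2** (cf. [FKN17]). *If $\Pi$ is valid, then $u{\downarrow}=v{\downarrow}$ for all $(u,v)\in I(\Pi)$.*

## 5 Constructing an Inference Sequence without Invariants

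In this section, we first illustrate the construction and then formalize it.

### 5.1 Overview

The running example of [MN18] is the triple

$$\{x\geq0\}\quad i:=0;\ z:=0;\ \mathbf{while}\,(x>i)\,\{z:=z+i+1;\ i:=i+1\}\quad\{2z=x(x+1)\}.$$

Let $d$ be the term $\mathsf{chk}(\mathsf{state}_2(x,0,z))\neq\mathsf{true}$, which says that the run after the first assignment ends badly. All equations below have the constraint $x\geq0$.

The equation $\mathsf{true}\wedge d\approx d\wedge d$ is a tautology, so we can prove it and add it to $\mathcal H$. We then express that $d$ is false by $d\wedge d\approx\mathsf{false}\wedge d$. We expand the first copy of $d$ and generalize the result to a Boolean variable. If this variable is false, the two sides agree. If it is true, the tautology and the new hypothesis give

$$\mathsf{true}\wedge d\ \to\ d\wedge d\ \to\ \mathsf{false}\wedge d.$$

These steps never inspect the loop, so they would also be legal for an incorrect program. In that case, however, some instance of $d$ reduces to $\mathsf{true}$, and the rule $\mathsf{true}\wedge d\to d\wedge d$ creates a cycle. We shall show that this is the only way in which termination can fail.

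### 5.2 Formalization

Let $\mathcal R$ be functional. An equation is *tautological* if it has the form $a\delta\approx b\delta\ [\varphi]$, where $a$ and $b$ are logical terms, $a=b$ is valid, and $\delta$ is any substitution.

**Lemma 5.1.** *A tautological equation can be removed from a process without changing $\mathcal H$. If $a\delta$ has a basic position, the equation can also be removed while adding just $a\delta\to b\delta\ [\varphi]$ to $\mathcal H$.*

*Proof.* Generalize to $a\approx b$, and then to $a\approx b\ [\bigwedge_z z=z]$, where $z$ ranges over the variables of $a$ and $b$. Eq-Deletion makes the constraint unsatisfiable, and Deletion applies.

For the second claim, the basic position lies within an occurrence of some $\delta(z)$. Apply Expansion there. Each new equation comes from a rule $\ell\to r\ [\chi]$ and a unifier $\gamma$, and one occurrence of $\delta(z)\gamma$ in it has been rewritten. Its constraint contains $\chi\gamma$, so Simplification can rewrite the copies at all other occurrences of $z$ in the same way. The result is tautological, and the first claim applies. ∎

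Let $s$ and $t$ have the same theory sort, and write $d$ for the term $s\neq t$. The set $\mathcal H(s,t,\varphi)$ consists of three rules:

$$\begin{array}{lrcll}
(\mathrm H1)& (s=t)&\to&\neg(d\wedge d)&[\varphi]\\
(\mathrm H2)& \mathsf{true}\wedge d&\to& d\wedge d&[\varphi]\\
(\mathrm H3)& d\wedge d&\to&\mathsf{false}\wedge d&[\varphi]
\end{array}$$

**Lemma 5.2.** *If $d$ has a basic position, then $(s=t)\approx\mathsf{true}\ [\varphi]$ can be removed from a process in $O(|\mathcal R|)$ steps that add just $\mathcal H(s,t,\varphi)$ to $\mathcal H$.*

*Proof.* As equations, (H1) and (H2) are tautological. Postulate them and move them to $\mathcal H$ by Lemma 5.1.

Next, postulate (H3) and apply Expansion in the first copy of $d$. This adds (H3) to $\mathcal H$. Each new equation has the form $d'\wedge d\gamma\approx\mathsf{false}\wedge d\gamma\ [(\varphi\wedge\chi)\gamma]$. For a fresh Boolean variable $z$, all of them generalize to the first equation below, and we continue as shown.

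$$\begin{array}{ll}
z\wedge d\approx\mathsf{false}\wedge d\ \ [\varphi]&\text{Generalization}\\
z\wedge d\approx\mathsf{false}\wedge d\ \ [\varphi\wedge z=z]&\text{Generalization}\\
z\wedge d\approx\mathsf{false}\wedge d\ \ [\varphi\wedge z=z\wedge\neg(z=\mathsf{false})]\quad&\text{Eq-Deletion}\\
d\wedge d\approx\mathsf{false}\wedge d\ \ [\varphi]&\text{Simplification with (H2)}\\
\mathsf{false}\wedge d\approx\mathsf{false}\wedge d\ \ [\varphi]&\text{Simplification with (H3)}
\end{array}$$

Rule (H2) applies because the third equation is equivalent to $\mathsf{true}\wedge d\approx\mathsf{false}\wedge d\ [\varphi]$. Deletion removes the last equation.

Finally, (H1) and (H3) simplify the goal to $\neg(\mathsf{false}\wedge d)\approx\mathsf{true}\ [\varphi]$, which is tautological. There are three Expansions, and each equation they produce takes a bounded number of steps. ∎

We next prove termination. The new rules duplicate terms, and $\mathcal R$ may itself create their redexes in any context. We handle this by semantic labelling [Zan95] with ordinals. The lemma includes a fourth kind of rule, which is needed for programs.

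**Lemma 5.3.** *Suppose that each rule of $\mathcal H$ either belongs to $\mathcal H(s,t,\varphi)$ for some inductive theorem $s\approx t\ [\varphi]$, or has the form*

$$(\mathrm H0)\qquad \ell\to(r=\mathsf{true}),$$

*where the root of $\ell$ is defined and $\ell\theta\to_{\mathcal R}r\theta$ for all ground $\theta$. Then $\mathcal R\cup\mathcal H$ terminates.*

*Proof.* Since every sort is inhabited, it suffices to consider ground terms. In a ground instance of (H1)–(H3), we have $d\theta{\downarrow}=\mathsf{false}$. It follows that every step of $\mathcal R\cup\mathcal H$ preserves $\mathcal R$-normal forms.

Let $\mathrm{rk}$ be the ordinal rank of a ground term in the well-founded order generated by $\to_{\mathcal R}$ and the proper subterm relation. Label the root of each ground term $f(u_1,\dots,u_k)$ by

- $0$, if $f$ is a constructor;
- $2$, if $f$ is $=$, or if $f$ is $\wedge$ and $u_1{\downarrow}=\mathsf{true}$;
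- $1$, in all other cases where $f$ is a calculation symbol;
- $3+\mathrm{rk}(f(u_1{\downarrow},\dots,u_k{\downarrow}))$, if $f$ is defined.

Let $\langle u\rangle$ be the resulting tree of ordinals. The multiset path order $\succ$ on such trees is well founded [Der82] and has three properties:

- a tree is greater than its proper subtrees;
- replacing a subtree by a smaller one gives a smaller tree;
- $a\succ b$ if $a$ has the greater root label and is greater than all immediate subtrees of $b$.

A rewrite step preserves normal forms, so it does not change the labels of its context. It therefore suffices to show that every ground rule instance decreases the tree.

A calculation replaces a tree with positive root label by a leaf labelled $0$.

Consider a rule $f(\vec\ell)\to r\ [\chi]$ of $\mathcal R$ applied with $\theta$, and put $\theta'(x)=\theta(x){\downarrow}$. Then $\theta'$ respects $\chi$, and $\vec\ell\theta{\downarrow}=\vec\ell\theta'$ because $\vec\ell$ consists of constructor terms. For a subterm $g(\vec r)$ of $r$ with $g$ defined, we have

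$$f(\vec\ell\theta')\ \to_{\mathcal R}\ r\theta'\ \trianglerighteq\ g(\vec r\theta')\ \to_{\mathcal R}^*\ g(\vec r\theta{\downarrow}).$$

Hence, in $r\theta$, every non-variable position of $r$ has a smaller label than the root of $f(\vec\ell)\theta$. Each variable of $r$ is mapped to a value or to a proper subterm of $f(\vec\ell)\theta$. Induction on $r$ gives $\langle f(\vec\ell)\theta\rangle\succ\langle r\theta\rangle$.

In (H1) and (H2), the left root has label $2$. The right side consists of nodes labelled $1$ above proper subterms of the left side. Here we use $d\theta{\downarrow}=\mathsf{false}$, which gives the root of $d\theta\wedge d\theta$ the label $1$.

In (H3), both roots have label $1$, and $\langle d\theta\rangle\succ\langle\mathsf{false}\rangle$.

In (H0), the left root has label at least $3$ and the right root has label $2$. Moreover, $\langle\ell\theta\rangle\succ\langle\mathsf{true}\rangle$, and $\langle\ell\theta\rangle\succ\langle r\theta\rangle$ by the case of $\to_{\mathcal R}$. ∎

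We can now state the main result.

**Theorem 5.4.** *Let $\mathcal R$ be a functional LCTRS over any theory. Let $s\approx t\ [\varphi]$ be an equation of a theory sort that contains a defined symbol. One can construct an inference sequence for $(s=t)\approx\mathsf{true}\ [\varphi]$ such that:*

1. *it has $O(|\mathcal R|+|s|+|t|)$ steps, postulates three lemmas, and uses no new function symbols;*
2. *it does not depend on the interpretation of the calculation symbols outside the core;*
3. *it is valid if and only if $s\approx t\ [\varphi]$ is an inductive theorem.*

*Proof.* Choose an innermost occurrence of a defined symbol in $s=t$. Every subterm below it whose root is a calculation symbol is logical. By Generalization, conjoin $y=y$ to $\varphi$ for the variables $y$ of these subterms. Then calculate them from the inside out: Simplification replaces $f(\vec y)$, whose arguments are variables or values, by a fresh variable $w$ and conjoins $w=f(\vec y)$. The chosen position becomes basic, and the equation is an inductive theorem exactly when it was one before. Call the resulting terms and constraint $s,t,\varphi$ again, and apply Lemma 5.2.

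This gives (1). All side conditions used follow from the meaning of the core symbols, which gives (2).

If the equation is an inductive theorem, the sequence is valid by Lemma 5.3. Otherwise $d\theta{\downarrow}=\mathsf{true}$ for some ground $\theta$ respecting $\varphi$, and we have the cycle

$$\mathsf{true}\wedge d\theta\ \to_{\mathcal H}\ d\theta\wedge d\theta\ \to_{\mathcal R}^*\ \mathsf{true}\wedge d\theta.\qquad∎$$

Taking $t=\mathsf{true}$ covers every property expressed by a Boolean term $s$ with a defined symbol, such as an inequality or an implication. Equations of a non-theory sort can be stated in this way if $\mathcal R$ defines equality on that sort. For programs, the goal $e_P$ needs no restatement.

**Theorem 5.5.** *Over any structure, $e_P$ has a valid inference sequence if and only if $\mathcal R_P$ terminates and $\{\varphi_P\}\,P\,\{\psi_P\}$ holds. In that case, a valid sequence of width at most three can be computed from $P$, $\varphi_P$ and $\psi_P$ in polynomial time.*

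*Proof.* The "only if" part follows from the definition of validity and Corollary 4.2.

For the converse, apply CaseSplitting to $e_P$ and its descendants as long as they stand at test lines. The rules of test lines lead forward, and each line is the target of at most one of them. We thus obtain at most $m$ equations $\mathsf{chk}(\mathsf{state}_i(\vec x))\approx\mathsf{true}\ [\chi]$, all of which are inductive theorems.

If $i=m$, then $\chi\wedge\neg\psi_P$ is unsatisfiable, so CaseSplitting and Deletion remove the equation. Otherwise line $i$ has a single rule $\mathsf{state}_i(\vec x)\to u$. Postulate

$$\mathsf{chk}(\mathsf{state}_i(\vec x))\approx(\mathsf{chk}(u)=\mathsf{true}).$$

Expansion adds it to $\mathcal H$ as a rule (H0) and leaves $\mathsf{chk}(u)\approx(\mathsf{chk}(u)=\mathsf{true})$, which is tautological. The new rule simplifies our equation to $(\mathsf{chk}(u)=\mathsf{true})\approx\mathsf{true}\ [\chi]$, which we remove as in Theorem 5.4.

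The whole sequence is valid by Lemma 5.3. Each term $d$ has width one, so no equation has width above three. There are polynomially many equations, each of polynomial size. ∎

The invariant reappears in any termination proof. Suppose that $P$ begins with an assignment, and let $\sqsupset$ be a reduction order containing $\to_{\mathcal R\cup\mathcal H}$ for this sequence. The states $\sigma$ with $\mathsf{chk}(\sigma)\not\sqsupset\mathsf{false}$ are closed under successors, and the final ones satisfy $\psi_P$. They include the successors of all initial states satisfying $\varphi_P$. Otherwise some $d\theta\sqsupset\mathsf{true}$, and then $d\theta\wedge d\theta\sqsupset\mathsf{true}\wedge d\theta\sqsupset d\theta\wedge d\theta$. Unlike the invariant of a tableau, this set need not be definable in the structure.

## 6 Transforming an Inference Sequence into a Proof Tableau

In this section, we give the converse of the transformation of [MN18] at width one. We then show that width two lies strictly between Hoare logic and completeness.

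### 6.1 Width One

**Theorem 6.1.** *Let $\mathcal R_P$ be terminating, over any structure. Then $e_P$ has a valid inference sequence of width one if and only if the triple has a proof tableau with existential assertions. The tableau can be computed from the sequence in polynomial time.*

*Proof.* The "if" part adapts [MN18]. Write an annotation as $\alpha_i=\exists\vec y_i.\,\beta_i$, where each $\beta_i$ is a constraint containing all of $\vec x$. Postulate and expand the equations $e_i$ given by $\mathsf{chk}(\mathsf{state}_i(\vec x))\approx\mathsf{true}\ [\beta_i]$. Deletion removes the two results for $i=m$. After calculations, every other result generalizes to some $e_j$ by Definition 3.1, and $e_P$ generalizes to $e_1$. Each is then removed by its hypothesis and Deletion. All $e_i$ are inductive theorems, so each ground $\mathcal H$-step can be replaced by a nonempty $\mathcal R$-reduction. The sequence is therefore valid.

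Conversely, let $\Pi$ be valid and of width one. A pair of width one has sort $\mathit{bool}$ and contains exactly one subterm $\mathsf{chk}(u)$. We say that such a pair in $I(\Pi)$ *claims* the state $\sigma$ if $u$ calculates to $\sigma$ and the sides have different values once $\mathsf{chk}(u)$ is replaced by $\mathsf{false}$. We show that the claimed states form an annotation.

The instances of $e_P$ claim all initial states satisfying $\varphi_P$. Every claimed final state satisfies $\psi_P$, by Corollary 4.2.

Let $\sigma$ be a non-final state whose successor is not claimed, and let $J$ be the set of pairs claiming $\sigma$. We check the conditions of Lemma 4.1.

- (J1) holds because only one side contains $\mathsf{chk}$.
- For (J2), calculations preserve the claim. The only other possible redex is $u$. Contracting it would give a pair claiming the successor, so that pair is not in $I(\Pi)$.
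- For (J3), the term $\ell$ contains a defined symbol. Thus $\ell$ has width one and $r$ has width zero, and the new pair has width zero. Its sides have equal values by Corollary 4.2. Hence $r\delta$ differs in value from $\ell\delta$ with $\mathsf{chk}(u)$ replaced by $\mathsf{false}$. That is, $(\ell\delta,r\delta)\in J$.

Therefore $J$ is empty, and the claimed states are closed under successors.

It remains to define them by formulas. An instance of an equation of width zero claims nothing: replacing $\mathsf{chk}(u)$ by $\mathsf{false}$ inside the substitution would contradict Corollary 4.2. Let $s\approx t\ [\chi]$ have width one, with variables $\vec y$ of theory sorts, renamed apart from $\vec x$. Let $s^-$ and $t^-$ result from replacing its subterm $\mathsf{chk}(u)$ by $\mathsf{false}$. If $u=\mathsf{state}_i(\vec e)$, its instances claim exactly the states at line $i$ that satisfy

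$$\exists\vec y.\ \chi\wedge s^-\neq t^-\wedge\vec x=\vec e.$$

If $u$ is a variable, the same formula without its last conjunct applies to every line. Let $\alpha_i$ be the disjunction of the formulas for line $i$. ∎

### 6.2 Width Two Exceeds Hoare Logic

Relational induction is known to avoid nonlinear invariants in other calculi (see, e.g., [UTS17]). The following theorem shows that it rules out a converse transformation even when termination is evident. The reduction from halting follows an idea of Shoham [Sho18].

**Theorem 6.2.** *From a two-counter machine $M$, one can compute a triple over linear arithmetic and a valid inference sequence of width two for it, such that the triple has a proof tableau over linear arithmetic if and only if $M$ halts.*

*Proof.* First consider the triple $\{x=y\wedge z=0\}\,Q\,\{z=0\}$, where $Q$ is

$$\mathbf{while}\,(x>0)\,\{z:=z+x;\ x:=x-1\};\quad \mathbf{while}\,(y>0)\,\{z:=z-y;\ y:=y-1\}.$$

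The loops start at lines 1 and 5. We keep all variables in the constraints, and write expressions for the fresh variables introduced by calculations. Postulate and expand

$$\mathsf{state}_1(x,y,z)\approx\mathsf{state}_1(x,y-1,z-y)\ \ [y>0].\tag{L}$$

If $x>0$, the left side simplifies to $\mathsf{state}_1(x-1,y,z+x)$, and by (L) to $\mathsf{state}_1(x-1,y-1,z+x-y)$. One iteration takes the right side to the same state. If $x\leq0$, both sides simplify to $\mathsf{state}_5(x,y-1,z-y)$. Eq-Deletion and Deletion finish both cases.

Now expand the goal. If $x\leq0$, its left side simplifies to $\mathsf{true}$. If $x>0$, one iteration and (L) give $\mathsf{chk}(\mathsf{state}_1(x-1,y-1,0))$, to which the goal applies as a hypothesis.

The sequence is valid. Indeed, $\max(x,0)+\max(y,0)$ decreases along every cycle of rules for the $\mathsf{state}$ symbols, including (L), and the other rules replace a $\mathsf{chk}$-term by a value.

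Given $M$, put the following code before $Q$:

$$\mathbf{while}\,(k<n\wedge M\text{ has not halted})\,\{\text{one step of }M;\ k:=k+1\};\quad x:=k;\ y:=k.$$

The precondition says that all variables except $n$ are zero, where zeros encode the initial configuration of $M$. The postcondition is still $z=0$. Treat the new lines as in the first part of Theorem 6.1, with the assertion $z=0$, strengthened by $x=k$ before the last assignment. The new loop has the ranking function $n-k$, so we again obtain a valid sequence of width two.

Suppose that $M$ does not halt. Then $Q$ is entered with $x=y=k$ for every $k\geq0$. In any annotation, take the assertion at the last loop, restrict it to $y\geq0$, and project it to $(y,z)$. The result contains all pairs with $z=y(y+1)/2$, because they are reachable. It contains no others, because they lead to a violation of the postcondition. This is impossible in linear arithmetic, since the triangular numbers are not eventually periodic.

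Suppose that $M$ halts. Then only finitely many valuations of the variables other than $n$ are reachable at each line. These finite sets form an annotation. Only the first guard reads $n$, and each of its possible outcomes at a reachable valuation occurs for the input $n=k$ or $n=k+1$. ∎

Since linear arithmetic is decidable, it also follows that no computable function of the sequence bounds the size of a smallest tableau when one exists.

### 6.3 Width Two Is Incomplete

Let $P_{\exp}$ be the following program, whose loops start at lines 1 and 5 and whose blank line is line 9:

$$\mathbf{while}\,(k>0)\,\{x:=x+x;\ k:=k-1\};\quad \mathbf{while}\,(n>0)\,\{x:=x-n-n+1;\ n:=n-1\}.$$

Its LCTRS terminates. For $k,n\geq0$, it replaces $x$ by $2^kx-n^2$. Hence $\{k=n\wedge x=2\}\,P_{\exp}\,\{x\geq0\}$ holds.

Call a vector $(K,N,X)\in\mathbb N^2\times\mathbb Z$ *good* if $2^KX\geq N^2$. We first show that, in a certain region, a definable relation that respects goodness can hardly change $K$.

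**Lemma 6.3.** *Let $L\subseteq\mathbb N^3\times(\mathbb N^2\times\mathbb Z)$ be definable in linear arithmetic. Suppose that the statement "$a$ is good if and only if $a'$ is good" has the same truth value for all $(a,a')\in L$. Then there is an integer $B\geq1$ with the following property. If $((K,N,X),(K',N',X'))\in L$ and*

$$K>B,\qquad N>B(K+1),\qquad X>B(K+N+1),$$

*then the statement is true, $|K-K'|\leq3B$, and $N'/N$ is a quotient of two integers in $\{1,\dots,B\}$.*

*Proof.* By [GS66], $L$ is a finite union of sets $\mathbf b+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_l$. Let $B$ bound the absolute values of the entries of all bases $\mathbf b$ and periods $\mathbf p_i$. Take one such set containing the given point. Only the last entry of a period can be negative.

Since $K>B$, some period $\mathbf q$ has $q_K>0$. In a representation of the point, the multipliers of the periods with positive $K$-entry sum to at most $K$. Since $N>B(K+1)$, some period $\mathbf r$ has $r_K=0<r_N$. In the same way, some period $\mathbf s$ has $s_K=s_N=0<s_X$.

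Fix $h\in\mathbb N$, add $h\mathbf q$ to the point, and denote the resulting entries by $K_h,\dots,X'_h$. Then add $i\mathbf r+j\mathbf s$, for $i,j\in\mathbb N$. The first vector is good exactly when

$$j\ \geq\ \kappa(i):=\frac{2^{-K_h}(N_h+ir_N)^2-X_h-ir_X}{s_X}.$$

The threshold $\kappa(i)$ grows quadratically. For large $i$, the goodness of the second vector must therefore change within the range $i^{3/2}\leq j\leq i^3$. In this range, again for large $i$, the signs of its entries do not depend on $j$.

If $r_{K'}>0$ or $s_{K'}>0$, its first entry is at least $i$ and its second is $O(i^3)$. Goodness is then determined by the signs, which is impossible. So $r_{K'}=s_{K'}=0$. If $s_{N'}>0$, its second entry is at least $j$ and its third is $O(j)$, so it is never good in the range. Hence $s_{N'}=0$, and then $s_{X'}\neq0$.

The goodness of the second vector thus changes only at

$$\kappa'(i):=\frac{2^{-K'_h}(N'_h+ir_{N'})^2-X'_h-ir_{X'}}{s_{X'}}.$$

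It follows that $|\kappa(i)-\kappa'(i)|\leq1$ for large $i$, so the two polynomials have the same coefficients of $i^2$ and of $i$. The coefficients of $i^2$ give

$$c_h:=\frac{2^{-K_h}r_N^2}{s_X}=\frac{2^{-K'_h}r_{N'}^2}{s_{X'}}.$$

Hence $r_{N'}>0$ and $s_{X'}>0$. Both vectors are good for large $j$, so the statement is true. For $h=0$ we get $2^{|K-K'|}\leq B^3$, and so $|K-K'|\leq3B$.

The coefficients of $i$ give

$$2c_h\left(\frac{N_h}{r_N}-\frac{N'_h}{r_{N'}}\right)=\frac{r_X}{s_X}-\frac{r_{X'}}{s_{X'}}.$$

As $h$ grows, $c_h$ decays exponentially and the bracket is $O(h)$. The right side does not depend on $h$, so it is zero. Taking $h=0$ gives $N'/N=r_{N'}/r_N$. ∎

**Theorem 6.4.** *Over linear arithmetic, the equation for $\{k=n\wedge x=2\}\,P_{\exp}\,\{x\geq0\}$ has no valid inference sequence of width at most two.*

*Proof.* Suppose that $\Pi$ is such a sequence. We construct a nonempty set $J$ that satisfies the conditions of Lemma 4.1.

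*Vectors of states.* Run a state $\sigma$ for zero or more steps until it first stands at line 1, 5 or 9, with values $k,n,x$. This takes at most three steps. Let $\pi(\sigma)$ be $(k^+,n^+,x)$, $(0,n^+,x)$ or $(0,0,x)$, respectively, where $k^+=\max(k,0)$ and $n^+=\max(n,0)$.

The map $\pi$ is definable in linear arithmetic, and $\mathsf{chk}(\sigma){\downarrow}=\mathsf{true}$ exactly when $\pi(\sigma)$ is good. Passing to the successor either leaves $\pi$ unchanged, or changes $(K,N,X)$ to $(K-1,N,2X)$, or leads between two vectors with $K=0$.

*Vectors of terms.* Let $I'$ consist of the pairs in $I(\Pi)$ of sort $\mathit{bool}$ or $\mathit{state}$ in which each side has width at most one. We read a side $u$ of sort $\mathit{state}$ as $\mathsf{chk}(u)$.

The value of a side $u$ of width one is $g(\mathsf{chk}(\sigma){\downarrow})$. Here $\sigma$ is the state to which its program term calculates, and $g$ is the Boolean function given by the context. If $g$ is a bijection, we say that $u$ *depends on* $\sigma$ and put $\pi(u)=\pi(\sigma)$. For every other side, we put $\pi(u)=(0,0,0)$, which is good. Call $u$ *positive* if its value agrees with the goodness of $\pi(u)$, and *negative* otherwise.

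Consider the pairs $(\pi(u),\pi(v))$ for $(u,v)\in I'$ with $\pi(u)\in\mathbb N^3$ and $\pi(u)\neq\pi(v)$. Collect them in $L_+$ if $u$ and $v$ have the same polarity, and in $L_-$ otherwise. By Corollary 4.2, goodness agrees throughout $L_+$ and disagrees throughout $L_-$.

Both sets are definable. For the constructor instances of an equation, vectors and polarities are definable from the substituted values. The other instances add nothing, as follows. Suppose that $u$ depends on a state inside some $\theta(z)$. Replacing that program term in $\theta(z)$ by a final state of the opposite goodness changes the value of $u$. By Corollary 4.2, it also changes the value of $v$. So $v$ depends on the same state, and $\pi(u)=\pi(v)$. The same holds with the sides exchanged. If neither side depends on a state inside the substitution, normalizing $\theta$ changes neither the vectors nor the polarities.

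*Heights.* Take $B$ from Lemma 6.3, large enough for both $L_+$ and $L_-$. Choose a prime $p>7B$ so large that every good vector with $K\leq7B$ and $N\geq p$ satisfies $N>B(K+1)$ and $X>B(K+N+1)$. This is possible because such a vector has $X\geq2^{-7B}N^2$.

Put $\mathrm{ht}(u)=K$ if $\pi(u)=(K,N,X)$ is good and $N$ is a positive multiple of $p$. Put $\mathrm{ht}(u)=0$ otherwise. We claim:

$$(u,v)\in I'\ \text{ and }\ B<\mathrm{ht}(u)\leq7B\quad\Longrightarrow\quad|\mathrm{ht}(u)-\mathrm{ht}(v)|\leq3B.\tag{$*$}$$

This is clear if $\pi(u)=\pi(v)$. Otherwise Lemma 6.3 shows that $\pi(v)=(K',N',X')$ is good and that $|K-K'|\leq3B$. It also shows that $N'$ is a positive multiple of $p$, since $p$ is a prime greater than $B$.

*The set $J$.* Call a side *high* if its height exceeds $7B$, and *low* if its height is at most $B$. Let $J$ consist of the pairs in $I'$ with one high and one low side. It contains the instance of the goal with $k=n=p$ and $x=2$.

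Condition (J1) holds because calculations preserve heights.

For (J2), contracting parallel redexes never raises the height of a side, and lowers it by at most one. The low side therefore stays low. The other side cannot reach height exactly $7B$, by $(*)$, so it stays high.

For (J3), let $(u,v)\in J$, $u=C[\ell\delta]$ and $u'=C[r\delta]$. The term $\ell$ contains a defined symbol, so it has width exactly one, and $r$ has width at most one. Also, $\delta$ maps the variables of theory sorts to terms of width zero. Hence $(u',v)$ and $(\ell\delta,r\delta)$ are both in $I'$.

If the Boolean function given by $C$ is constant, then $u$ and $u'$ have height zero, and $(u',v)\in J$. Otherwise $\mathrm{ht}(\ell\delta)=\mathrm{ht}(u)$ and $\mathrm{ht}(r\delta)=\mathrm{ht}(u')$. If $u'$ were neither high nor low, applying $(*)$ to both pairs would give $|\mathrm{ht}(u)-\mathrm{ht}(v)|\leq6B$, which is false. So $u'$ is high or low, and one of the two pairs is in $J$.

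This contradicts Lemma 4.1. ∎

The width three in Theorem 5.5 is thus optimal.

The same proof applies if $\mathsf{chk}$ returns two constructors of a new non-theory sort in place of $\mathsf{true}$ and $\mathsf{false}$. Every equation then has width at most two, so the goal has no valid inference sequence at all. Completeness therefore does not extend to sorts on which no equality test is available.

## 7 Conclusion

We showed that, for a functional LCTRS, RI proves every inductive theorem of a theory sort in the form $(s=t)\approx\mathsf{true}\ [\varphi]$, using at most three lemmas read off from the goal. For such goals, no sound extension of RI proves more, as long as validity means actual termination. Lemma generation and weaker ordering requirements remain valuable because they lead to easier termination problems.

For programs whose LCTRSs terminate, we answered the question of [MN18] about a converse transformation. It exists at width one. Over linear arithmetic it already fails at width two, and completeness begins exactly at width three.

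Two questions remain. The first is which goals become provable when validity must be certified by a fixed automatic technique. The second is whether termination tools that perform their own reachability analysis can handle the systems of Section 5 in practice.

## References

[Aot06] T. Aoto. Dealing with non-orientable equations in rewriting induction. RTA 2006.

[BJ08] A. Bouhoula and F. Jacquemard. Automated induction for complex data structures. arXiv:0811.4720, 2008.

[BLDO25] J. Brotherston, Q. L. Le, G. Desai and Y. Oda. Cyclic proofs in Hoare logic and its reverse. arXiv:2504.14283, 2025.

[Coo78] S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7(1), 1978.

[Der82] N. Dershowitz. Orderings for term-rewriting systems. *Theor. Comput. Sci.* 17, 1982.

[FGPSS11] C. Fuhs, J. Giesl, M. Parting, P. Schneider-Kamp and S. Swiderski. Proving termination by dependency pairs and inductive theorem proving. *J. Autom. Reasoning* 47(2), 2011.

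[FKN17] C. Fuhs, C. Kop and N. Nishida. Verifying procedural programs via constrained rewriting induction. *ACM Trans. Comput. Log.* 18(2), 2017.

[Flo67] R. W. Floyd. Assigning meanings to programs. *Proc. Symp. Appl. Math.* 19, 1967.

[GS66] S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16(2), 1966.

[HK26a] K. Hagens and C. Kop. Bounded rewriting induction for LCSTRSs. arXiv:2601.02803, 2026.

[HK26b] K. Hagens and C. Kop. Templates in rewriting induction. arXiv:2604.26474, 2026.

[JOR22] E. Jones, C.-H. L. Ong and S. Ramsay. CycleQ: an efficient basis for cyclic equational reasoning. PLDI 2022.

[KN13] C. Kop and N. Nishida. Term rewriting with logical constraints. FroCoS 2013.

[MN18] S. Mizutani and N. Nishida. Transforming proof tableaux of Hoare logic into inference sequences of rewriting induction. WPTE 2017, EPTCS, 2018. arXiv:1802.06494.

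[Red90] U. S. Reddy. Term rewriting induction. CADE 1990.

[Sho18] S. Shoham. Undecidability of inferring linear integer invariants. arXiv:1812.01069, 2018.

[UTS17] H. Unno, S. Torii and H. Sakamoto. Automating induction for solving Horn clauses. CAV 2017.

[Wan78] M. Wand. A new incompleteness result for Hoare's system. *J. ACM* 25(1), 1978.

[Zan95] H. Zantema. Termination of term rewriting by semantic labelling. *Fundam. Inform.* 24, 1995.
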